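# The optimal regret of allocating patients to the arm closest to a target

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many early-phase trials look for the arm whose outcome distribution is closest to a target. Mozgunov and Jaki derived a criterion for this purpose from weighted entropy, together with a consistent design. We determine how small any design can make the regret, that is, the excess of this criterion over its best value summed over the $N$ patients. We assume that $N$ is known, that there are $2\le m\le N^{1/4}$ arms and a fixed number $d$ of outcomes, and that outcome probabilities are bounded away from zero. If some arm is on target, the minimax regret is
$$\frac{m-1}{2}\Big\{\log\log N+\Big(\frac{d+1}{2}+o(1)\Big)\log\log\log N\Big\}.$$
If the criterion of the best arm is at most $\varepsilon\le1$, the minimax regret has order $\sqrt{mN\varepsilon}+m\log\log N$. One design attains both results without knowing $\varepsilon$. In contrast, for fixed $m$ and any penalty parameter $1/2\le\kappa<1$, the original select-the-best rule can have regret of order at least $N^{2-2\kappa}$ even when an arm is on target.

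## 1 Introduction

In Phase I and Phase II trials the preferred arm is often the one whose toxicity or efficacy is nearest to a level set by clinicians. Model-based designs, such as that of O'Quigley et al. (1990), find it by exploiting an ordering of the arms. For combinations and schedules no such ordering may be available.

Mozgunov and Jaki (2017) proposed a design that needs neither an ordering nor a model. They derived a divergence $\delta$ between an arm and the target from the weighted entropy of a Dirichlet posterior. Patients are allocated using an estimate of $\delta$, with a penalty on the arm's sample size governed by a parameter $\kappa$. This weighted entropy (WE) design has since been extended to other information measures (Kasianova et al., 2021) and to normal outcomes (Caruso and Mozgunov, 2024). Its theory concerns consistency and limiting allocation proportions. Its stated aim, however, includes the benefit of the patients in the trial. This raises the question of how much of the criterion $\delta$ a trial must spend on them.

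The closest results concern bandits whose best mean is known. Near the target $\delta$ is quadratic, so our regret corresponds to the "rescaled regret" of Bubeck et al. (2013), in which each observation costs the squared gap of its arm. Their randomised policy keeps this cost at $O(\log N)$ per arm. Garivier et al. (2019) gave a bound that is logarithmic in the inverse gap. For a two-armed Gaussian family, Lattimore and Munos (2014) achieved $O(\log\log N)$, below a logarithmic lower bound stated by Bubeck et al. They left open whether the iterated logarithm is needed. When no arm is perfect, small-loss bounds such as those of Neu (2015) scale with the square root of the best arm's loss. These require observed losses and carry logarithmic factors.

We solve the minimax problem for the criterion $\delta$. The setting is a known sample size $N$, at most $N^{1/4}$ arms, and a fixed number of outcomes with probabilities bounded away from zero. With an arm on target, we show that an iterated logarithm is unavoidable and find the first two terms of the minimax regret, including their constants. With no arm on target, we find its exact order. The optimal on-target rule uses the WE statistic at $\kappa=1$, a value excluded from the original family, and tries the arms one at a time.

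Several ingredients are classical. Comparing stopping probabilities across scales goes back to Farrell (1964). That argument and the comparison with tied arms are also used in best-arm identification (Chen and Li, 2015; Aronow et al., 2026). Pollak (1978) found second-order terms for the information spent by a single open-ended test. Our second stage modifies the MOSS index of Audibert and Bubeck (2009). The main new step is an inequality that prices, to second order, the probability of staying with an on-target arm, together with a way of adding it over sets of arms.

Section 2 defines the regret and the assignment rules. Section 3 states the lower and upper bounds. Section 4 applies them to the WE design and to trials with a known best response rate, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methods

### 2.1 Selection criterion

Let $\mathbb S^d$ be the set of probability vectors with $d\ge2$ positive entries, and let $\gamma\in\mathbb S^d$ be the target. Patients on arm $j\in\{1,\dots,m\}$ have independent outcomes with probability vector $\alpha_j$. The criterion of Mozgunov and Jaki (2017) is the convex function
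$$\delta(\alpha)=\frac12\Big(\sum_{i=1}^d\frac{(\gamma^{(i)})^2}{\alpha^{(i)}}-1\Big)=\frac12\sum_{i=1}^d\frac{(\alpha^{(i)}-\gamma^{(i)})^2}{\alpha^{(i)}}.\tag{2.1}$$
Write $\delta_j=\delta(\alpha_j)$ and $\delta_*=\min_j\delta_j$. Arm $j$ is *on target* if $\alpha_j=\gamma$.

Suppose that $n$ patients on an arm have given the count vector $x$. Fix a prior vector $v$ with positive entries and sum $\beta$, and put
$$\bar p_n=\frac xn,\qquad \hat p_n=\frac{x+v}{n+\beta},\qquad \hat\delta_n^{(\kappa)}=n^{2\kappa-1}\delta(\hat p_n).$$

### 2.2 Regret

A design assigns $N$ patients one at a time. It may use $N$, all earlier outcomes and external randomisation. If $N_j$ patients receive arm $j$, its regret is
$$R_N=\sum_{j=1}^m(\delta_j-\delta_*)\,\mathbb EN_j .\tag{2.2}$$

Since $\delta$ is unbounded near the boundary of $\mathbb S^d$, the first patient alone would make the worst-case regret infinite. We therefore fix $0<a<\gamma_{\min}=\min_i\gamma^{(i)}$ and assume throughout that every arm belongs to
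$$\mathcal A=\{\alpha\in\mathbb S^d:\ \min_i\alpha^{(i)}\ge a\}.$$
A *scenario* is a point of $\mathcal A^m$. We use the notation
$$\ell=\log\log N,\qquad b_N=\ell+\frac{d+1}{2}\log\ell .\tag{2.3}$$

### 2.3 Assignment rules

#### 2.3.1 The WE rules

Rule I of Mozgunov and Jaki randomises with probabilities proportional to $1/\hat\delta^{(\kappa)}_{n_j}$, where $n_j$ is the current sample size of arm $j$. Rule II selects an arm with the smallest $\hat\delta^{(\kappa)}_{n_j}$. An untried arm has a fixed finite value determined by its prior. Rule II is consistent for $1/2<\kappa<1$.

#### 2.3.2 A two-stage design

The trial stops as soon as $N$ patients have been treated, in whichever stage this happens.

**Stage 1.** Put the arms in a uniformly random order. Assign patients to the first arm until its statistic $\hat\delta_n^{(1)}$ exceeds $b_N$. Then do the same with the next arm, and so on.

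**Stage 2.** If all arms have been left, continue using only outcomes collected in this stage. Let $M=N/m$ and $\sigma^2=d/(2a^3)$, and define
$$g(p)=\Big\{\sum_{i=1}^d\frac{(p^{(i)}-\gamma^{(i)})^2}{2\max(p^{(i)},a)}\Big\}^{1/2},\qquad w(n,u)=\min\Big\{\log^+\frac Mn,\ \ell+\log(1+Mu^2)\Big\}.$$
Thus $g^2=\delta$ on $\mathcal A$. An arm with $n\ge1$ patients has index
$$I(n)=\min\Big\{u\ge0:\ g(\bar p_n)-u\le2\sigma\sqrt{w(n,u)/n}\Big\},\tag{2.4}$$
and $I(0)=0$. Each patient receives an arm with the smallest index.

The first term in $w$ is the MOSS exploration term. The second limits exploration when the competing level $u$ is close to zero, because little can then be gained by switching arms.

## 3 Asymptotic behaviour

We first consider trials with arms on target. Several such arms may exist, as in combination studies. Let $\mathcal S_r$ be the set of scenarios with at least $r$ arms on target.

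**Theorem 1.** *Fix $d,\gamma,a,v$ and $r\ge1$. There are constants $C$ and $N_0$ such that the following hold for $N\ge N_0$ and $r<m\le N^{1/4}$.*

**(a)** *Every design satisfies*
$$\sup_{\mathcal S_r}R_N\ \ge\ \frac{m-r}{r+1}\,\big(b_N-C\log\log\ell\big).$$
*This remains true if all arms are required to satisfy $\alpha^{(1)}\le\gamma^{(1)}$ and to lie within Euclidean distance $N^{-1/8}$ of $\gamma$.*

**(b)** *The two-stage design satisfies*
$$\sup_{\mathcal S_r}R_N\ \le\ \frac{m-r}{r+1}\,(b_N+C).$$

*Proof.* See Appendices A.2 and A.3. ∎

The case $r=1$ is the expansion in the abstract. The factor $(m-r)/(r+1)$ is the expected number of other arms that precede $r$ given arms in a random order. Part (a) shows that interleaving the arms cannot improve on it.

The price $b_N$ of each such arm has three parts:

- The term $\ell$ pays for not knowing the order of magnitude of the arm's distance from the target.
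- A term $\frac{d-1}2\log\ell$ pays for not knowing its position at that order of magnitude.
- The remaining $\log\ell$ pays for making it unlikely that an on-target arm is abandoned.

In particular, the number of outcomes affects only the second-order term.

An investigator rarely knows that an arm is exactly on target. The next result shows that the same design has the optimal order at every distance from this assumption.

**Theorem 2.** *Fix $d,\gamma,a,v$. There are positive constants $c,C,N_0$ such that the following hold for $N\ge N_0$ and $2\le m\le N^{1/4}$.*

**(a)** *In every scenario the two-stage design satisfies*
$$R_N\le C\big(\sqrt{mN\delta_*}+m\log\log N\big).$$

**(b)** *For every $0\le\varepsilon\le1$, every design, even one that knows $\varepsilon$, satisfies*
$$\sup_{\delta_*\le\varepsilon}R_N\ge c\big(\sqrt{mN\varepsilon}+m\log\log N\big).$$

*Proof.* See Appendices A.3 and A.4. ∎

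The most frequently used arm receives at least $N/m$ patients, so its expected excess criterion is at most $mR_N/N$. Recommending this arm makes the two-stage design consistent in every fixed scenario.

## 4 Examples

### 4.1 The WE design

The lower bounds above apply to both WE rules. The following theorem measures how far Rule II is from them.

**Theorem 3.** *Fix $d,\gamma,a$, the number of arms $m\ge2$, and a positive prior vector for each arm. Use Rule II with any tie-breaking.*

**(a)** *If $1/2\le\kappa<1$, there is $c>0$ such that $\sup_{\mathcal S_1}R_N\ge cN^{2-2\kappa}$ for all large $N$.*

**(b)** *If $\kappa=1$, then $\sup_{\mathcal S_1}R_N=(m-1+o(1))\log\log N$. The same asymptotic formula holds in every fixed scenario with exactly one arm on target.*

*Proof.* See Appendix A.5. ∎

Mozgunov and Jaki use $\kappa=0.5$, $0.55$ and $0.65$, for which the lower bounds are of order $N$, $N^{0.9}$ and $N^{0.7}$. An on-target arm that starts badly can be locked out by a slightly inferior arm, whose penalty grows too slowly to release it.

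The value $\kappa=1$ removes this effect, and Rule II then resembles the thresholding rule of Locatelli et al. (2016). It has the optimal order on $\mathcal S_1$, but exactly twice the optimal constant, because it pays for every off-target arm.

### 4.2 A trial with a known best response rate

Let the endpoint be binary, and suppose that the highest response probability among the arms is known to equal $\gamma\in(0,1)$. This is the Bernoulli bandit with known best mean. Here $(\gamma-\alpha_j)^2=2\alpha_j(1-\alpha_j)\delta_j$. For fixed $m$, the last sentence of Theorem 1(a) therefore shows that every design has
$$\sup\ \sum_{j=1}^m(\gamma-\alpha_j)^2\,\mathbb EN_j\ \ge\ (1-o(1))\,(m-1)\,\gamma(1-\gamma)\log\log N .$$
Theorem 1(b) attains this order on $\mathcal A$.

Thus no design achieves $\mathbb EN_j\le C(\gamma-\alpha_j)^{-2}$ with one constant for all scenarios and sample sizes. This settles, for the Bernoulli problem, the analogue of the question of Lattimore and Munos (2014).

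## 5 Discussion

With an arm on target, the worst-case regret of the WE select-the-best rule can be reduced from a power of $N$ to $\frac{m-1}{2}\log\log N$ to leading order, and no further. The statistic of Mozgunov and Jaki suffices for this, once $\kappa=1$ is allowed and the arms are tried in turn. The second stage keeps the regret at the optimal order when the target is not attained.

These are asymptotic minimax statements. They do not exclude bounded regret in an individual scenario, and the two sides of Theorem 1 differ by $O(\log\log\ell)$ per arm. The design uses $N$, and its second stage uses $a$. At the sample sizes of early-phase trials the unspecified constants matter, and the thresholds would need calibration. We have not considered safety constraints or the power of comparative tests.

## Appendix A: Proofs

### A.1 Preliminaries

Positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in the relevant theorem, and $N$ is assumed large. Each arm has its own infinite sequence of outcomes, which the design reads in order.

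Write $|\cdot|$ for the Euclidean norm and $K(p,q)=\sum_ip^{(i)}\log(p^{(i)}/q^{(i)})$. Pinsker's inequality gives $K(p,q)\ge|p-q|^2/2$. On $\mathcal A$, Taylor expansion gives
$$\delta(p)\asymp|p-\gamma|^2,\qquad K(p,q)\asymp|p-q|^2,\qquad|\delta(p)-K(p,\gamma)|\le C|p-\gamma|^3 .\tag{A.1}$$
Hoeffding's maximal inequality, applied to each coordinate, gives for an arm with probability vector $\theta$
$$\mathbb P_\theta\Big(\max_{n\le k}n|\bar p_n-\theta|\ge t\Big)\le2d\exp\Big(-\frac{2t^2}{dk}\Big).\tag{A.2}$$
The likelihood ratio of $\theta$ against $\gamma$ after $n$ outcomes is
$$Z_n(\theta)=\exp\big[n\{K(\bar p_n,\gamma)-K(\bar p_n,\theta)\}\big].$$
It is a nonnegative martingale with mean one under $\mathbb P_\gamma$.

### A.2 Proof of Theorem 1(a)

**Lemma 1.** *There is a finitely supported distribution $\pi$, depending only on $N,d,\gamma$, with the following properties. Its points $\theta$ satisfy $\theta^{(1)}<\gamma^{(1)}$ and $N^{-1/4}/2\le|\theta-\gamma|\le N^{-1/8}$. Moreover, let $\tau\le N$ be a stopping time for the outcomes of one arm, possibly using independent randomisation whose law does not depend on $\theta$. Then*
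$$\int\delta(\theta)\,\mathbb E_\theta\tau\,d\pi(\theta)\ \ge\ b_N\,\mathbb P_\gamma(\tau\ge N^{2/3})-C\log\log\ell .$$

*Proof.* **Step 1: the distribution $\pi$.** Put $S=\lfloor\log N/(16\log\ell)\rfloor$ and $\omega=\log\ell/\sqrt\ell$. For $-1\le s\le S+1$ let
$$\rho_s=N^{-1/8}\ell^{-2s},\qquad n_s=\Big\lceil\frac{\gamma_{\min}\ell}{2\rho_s^2}\Big\rceil,\qquad q_s=\mathbb P_\gamma(\tau\ge n_s).$$
Then $\rho_S\ge N^{-1/4}$ and $n_{S+1}\le N^{2/3}$.

The set $\{u:\sum_iu^{(i)}=0,\ 1/2\le|u|\le1,\ u^{(1)}<0\}$ has dimension $d-1$. It therefore contains a set $\mathcal U$ of $G\asymp\omega^{-(d-1)}$ points at mutual distances greater than $2\omega$. Let $\Theta_s=\gamma+\rho_s\mathcal U$, and let $\pi$ be uniform on the pairs $(s,\theta)$ with $1\le s\le S$ and $\theta\in\Theta_s$.

For $\theta\in\Theta_s$ define
$$E_\theta=\{n_s\le\tau<n_{s+1},\ |\bar p_\tau-\theta|\le\omega\rho_s\}.$$
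For fixed $s$ these events are disjoint, so
$$\sum_{\theta\in\Theta_s}\mathbb P_\gamma(E_\theta)\le q_s-q_{s+1}.\tag{A.3}$$

**Step 2: the probability of $E_\theta$ under $\theta$.** Write $J_\theta=K(\theta,\gamma)\mathbb E_\theta\tau$. We bound the three ways in which $E_\theta$ can fail.

First, $n_{s+1}K(\theta,\gamma)\ge c\ell^5$. Markov's inequality gives
$$\mathbb P_\theta(\tau\ge n_{s+1})\le C\ell^{-5}J_\theta .$$

Second, apply (A.2) on the blocks $[2^in_s,2^{i+1}n_s)$. Since $n_s\omega^2\rho_s^2\ge c(\log\ell)^2$,
$$\mathbb P_\theta\big(|\bar p_n-\theta|>\omega\rho_s\text{ for some }n\ge n_s\big)\le2d\sum_{i\ge0}e^{-2^in_s\omega^2\rho_s^2/d}\le C\ell^{-3}.$$

Third, $n_{s-2}K(\theta,\gamma)\le C\ell^{-7}$. Pinsker's inequality gives
$$\mathbb P_\theta(\tau<n_{s-2})\le\mathbb P_\gamma(\tau<n_{s-2})+C\ell^{-3}\le1-q_s+C\ell^{-3}.$$
Also $\mathbb E_\gamma Z_{n_s}(\theta)^2\le\exp(n_s\rho_s^2/\gamma_{\min})\le2\sqrt{\log N}$. By the Cauchy–Schwarz inequality,
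$$\mathbb P_\theta(n_{s-2}\le\tau<n_s)\le\big\{2\sqrt{\log N}\,(q_{s-2}-q_s)\big\}^{1/2}.$$
Because $\sum_{s=1}^S(q_{s-2}-q_s)\le2$, Jensen's inequality bounds the average of the right side over $s$ by $(4\sqrt{\log N}/S)^{1/2}=o(\ell^{-3})$.

Together these bounds give nonnegative numbers $e_s$ such that
$$\mathbb P_\theta(E_\theta)\ge q_s-e_s-C\ell^{-5}J_\theta,\qquad\frac1S\sum_{s=1}^Se_s\le C\ell^{-3}.\tag{A.4}$$

**Step 3: adding over scales.** By Wald's identity, $J_\theta$ is the Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_\gamma$ on the data observed up to time $\tau$. The variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$, with $f=h\mathbf 1_{E_\theta}$ and $h\ge0$, gives
$$J_\theta\ge h\,\mathbb P_\theta(E_\theta)-e^h\,\mathbb P_\gamma(E_\theta).$$
Choose $h=h_s=\log(G\ell s/2)$, which lies in $[\log s,2\ell]$. Averaging over $\pi$ and using (A.3) and (A.4), we obtain
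$$(1+C\ell^{-4})\int J_\theta\,d\pi\ \ge\ \frac1S\sum_{s=1}^S\Big\{h_sq_s-\frac\ell2\,s\,(q_s-q_{s+1})\Big\}-C\ell^{-2}.$$
Summation by parts gives $\sum_ss(q_s-q_{s+1})=\sum_s(q_s-q_{S+1})$. The average on the right therefore equals
$$\frac{q_{S+1}}S\sum_{s=1}^Sh_s+\frac1S\sum_{s=1}^S\Big(h_s-\frac\ell2\Big)(q_s-q_{S+1}).$$
We have $q_s\ge q_{S+1}$ for all $s$, and $h_s\ge\ell/2$ when $s\ge\sqrt{\log N}$. Hence the second term is at least $-\ell\sqrt{\log N}/S=-o(1)$. For the first term, $S!\ge(S/e)^S$ gives
$$\frac1S\sum_{s=1}^Sh_s\ge\log G+\log\ell+\log S-2\ge b_N-C\log\log\ell .$$
Finally, $q_{S+1}\ge\mathbb P_\gamma(\tau\ge N^{2/3})$, and (A.1) gives $\delta(\theta)\ge(1-CN^{-1/8})K(\theta,\gamma)$ on the support of $\pi$. The lemma follows. ∎

Now fix a design. Let $R$ be its largest regret over the restricted scenarios of Theorem 1(a). We may assume $R\le m\ell^2$, since otherwise there is nothing to prove. For a set $H$ of arms, let $\mathbb P_H$ be the law of the trial when the arms in $H$ are on target and the other arms are drawn independently from $\pi$.

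Let $|H|=r+1$. Each arm outside $H$ has $\delta_j\ge cN^{-1/2}$, so
$$\mathbb E_H\sum_{j\notin H}N_j\le CRN^{1/2}\le C\ell^2N^{3/4}.$$
With probability at least $1-C\ell^2N^{-1/4}$, the arms in $H$ thus receive at least $N/2$ patients. One of them then receives at least $N/(2m)\ge N^{2/3}$. Consequently,
$$\sum_{j\in H}\mathbb P_H(N_j\ge N^{2/3})\ge1-C\ell^2N^{-1/4}.\tag{A.5}$$

Fix $j\in H$. Treat the parameters and outcome sequences of the other arms, and the randomisation of the design, as auxiliary randomness. Then $N_j$ is a stopping time for the outcomes of arm $j$. Indeed, its first $n$ outcomes and the auxiliary randomness determine whether outcome $n+1$ is ever requested. Drawing $\alpha_j$ from $\pi$ gives $\mathbb P_{H\setminus\{j\}}$, and setting $\alpha_j=\gamma$ gives $\mathbb P_H$. By Lemma 1,
$$\mathbb E_{H\setminus\{j\}}[\delta_jN_j]\ge b_N\,\mathbb P_H(N_j\ge N^{2/3})-C\log\log\ell .$$

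Sum this over all $H$ of size $r+1$ and all $j\in H$. The left side becomes the sum, over all sets $H'$ of size $r$, of the average regret under $\mathbb P_{H'}$. By (A.5),
$$\binom mrR\ge\binom m{r+1}\big(b_N-C\log\log\ell\big).$$
Dividing by $\binom mr$ completes the proof. ∎

### A.3 Proofs of Theorems 1(b) and 2(a)

For a single arm, write $T_n=\hat\delta^{(1)}_n=n\delta(\hat p_n)$ and $\tau(b)=\min\{n\ge1:T_n>b\}$.

**Lemma 2.** *For every $b\ge1$ and $\theta\in\mathcal A$,*
$$\delta(\theta)\,\mathbb E_\theta\{\tau(b)\wedge N\}\le b+C,\tag{A.6}$$
$$\mathbb P_\gamma\{\tau(b)\le N\}\le C(\log N)\,b^{(d-1)/2}e^{-b}+Ce^{-c\sqrt b}.\tag{A.7}$$

*Proof.* By convexity,
$$W_n:=(n+\beta)\{\delta(\theta)+\nabla\delta(\theta)\cdot(\hat p_n-\theta)\}\le(n+\beta)\delta(\hat p_n).$$
The process $W_n$ is a random walk with mean increment $\delta(\theta)$. Its starting point and increments are bounded in absolute value by a constant $C_1$.

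Let $n<\tau(b)$. If $C_1n\le b$, then $W_n\le b+C_1$. Otherwise $W_n\le(1+\beta/n)T_n\le b+\beta C_1$. Thus $W_{\tau(b)\wedge N}\le b+C$, and Wald's identity gives (A.6).

For (A.7) we may assume that $b$ exceeds a large constant. We treat small and large $n$ separately.

*The range $n\le b^3$.* Since $\hat p_n^{(i)}\ge v^{(i)}/(n+\beta)$, we always have $T_n\le Cn^2$. So $T_n>b$ requires $n\ge c\sqrt b$. For such $n$, if $|\bar p_n-\gamma|$ is below a small constant, then $\hat p_n\in\mathcal A$ and $T_n\le C(n|\bar p_n-\gamma|^2+1)$. Whether or not this is the case, $T_n>b$ implies $n|\bar p_n-\gamma|^2\ge c\sqrt b$. By (A.2) and a union bound, this range contributes at most $Cb^3e^{-c\sqrt b}$, which is covered by the last term of (A.7).

*The range $b^3<n\le N$.* If $nK(\bar p_n,\gamma)\le b$, then $|\bar p_n-\gamma|\le\sqrt{2b/n}$. Since $\hat p_n=\bar p_n+O(1/n)$, (A.1) then gives $|T_n-nK(\bar p_n,\gamma)|\le C_2$. Therefore $T_n>b$ implies $nK(\bar p_n,\gamma)\ge b-C_2$. In that case, choose $p'$ on the segment from $\gamma$ to $\bar p_n$ with $nK(p',\gamma)=b-C_2$.

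For each $i$ with $b^3/2<2^i\le N$, fix a $2^{-i/2}$-net of the ball in $\mathbb S^d$ with centre $\gamma$ and radius $\sqrt{2b2^{-i}}$. The ball lies in $\mathcal A$, and the net can be chosen with at most $Cb^{(d-1)/2}$ points. If $2^i\le n<2^{i+1}$, then $p'$ lies in this ball. Some net point $\theta$ therefore satisfies $nK(p',\theta)\le C$.

The function $p\mapsto n\{K(p,\gamma)-K(p,\theta)\}$ is affine. It is nonpositive at $\gamma$ and at least $b-C>0$ at $p'$. It is therefore at least $b-C$ at $\bar p_n$, which means that $Z_n(\theta)\ge e^{b-C}$. By the maximal inequality for nonnegative martingales, a given $\theta$ reaches this level with probability at most $e^{C-b}$. There are at most $C(\log N)b^{(d-1)/2}$ net points in total, which proves (A.7). ∎

**Lemma 3.** *Stage 2, run on at most $N$ patients, has regret at most $C(\sqrt{mN\delta_*}+m\ell)$.*

*Proof.* It suffices to consider a run of $N$ patients. Let arm 1 be best. Put $g_*=\sqrt{\delta_*}$ and $\xi_j=\sqrt{\delta_j}-g_*$, so that
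$$\delta_j-\delta_*=2g_*\xi_j+\xi_j^2 .$$
The function $g$ is the norm of a vector whose $i$th coordinate is an $a^{-3/2}$-Lipschitz function of $p^{(i)}$. Hence (A.2) gives
$$\mathbb P_\theta\Big(\max_{n\le k}n|g(\bar p_n)-g(\theta)|\ge t\Big)\le2d\,e^{-t^2/(\sigma^2k)}.\tag{A.8}$$
Since $w$ is nondecreasing in $u$, the inequality in (2.4) holds exactly when $u\ge I(n)$.

*The best arm.* Let $Y=(\max_{n\le N}I_1(n)-g_*)^+$. If $Y>y>0$, then for some $n\le N$ the deviation $g(\bar p_{1,n})-g_*$ exceeds
$$y+2\sigma\sqrt{\frac{\log^+(M/n)}n}\qquad\text{or}\qquad2\sigma\sqrt{\frac{\ell+\log(1+My^2)}n}.$$
Applying (A.8) on the blocks $2^i\le n<2^{i+1}$ yields
$$\mathbb P(Y>y)\le2d\sum_{i\ge0}\Big(\frac{2^{i+1}}M\Big)^2e^{-2^iy^2/(2\sigma^2)}+\frac{C\log N}{(\log N)^2(1+My^2)^2}\le\frac C{(My^2)^2}.$$
Thus $\mathbb EY\le CM^{-1/2}$ and $\mathbb EY^2\le C/M$.

*Arms with small gaps.* Put $Y'=4Y+M^{-1/2}$. The arms with $\xi_j\le Y'$ together contribute at most
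$$N\,\mathbb E(2g_*Y'+Y'^2)\le C(g_*\sqrt{mN}+m).$$

*The other arms.* Let $\xi_j>M^{-1/2}$, and put $N_j'=N_j\mathbf 1\{\xi_j>Y'\}$ and $u=g_*+Y$. Arm $j$ can be selected after $n\ge1$ earlier patients only if $I_j(n)\le u$. When $\xi_j>Y'$, this implies
$$g(\bar p_{j,n})\le g(\alpha_j)-\xi_j/4\qquad\text{or}\qquad n\xi_j^2\le16\sigma^2w(n,u).$$
By (A.8), the expected number of $n$ satisfying the first inequality is at most $C\xi_j^{-2}$. For $n\ge\xi_j^{-2}$ we have $w(n,u)\le\log(M\xi_j^2)$. For all $n$ we have $w(n,u)\le\ell+2\sqrt Mu$. Since $\xi_j$ is bounded, it follows that
$$\xi_j^2\,\mathbb EN'_j\le C\min\big\{1+\log(M\xi_j^2),\ \ell+\sqrt M\,\mathbb Eu\big\}.$$
The first bound gives $g_*\xi_j\mathbb EN_j'\le Cg_*\sqrt M$, because $(1+2\log z)/z\le2$ for $z\ge1$. The second gives $\xi_j^2\mathbb EN_j'\le C(\ell+g_*\sqrt M)$. Summing over $j$ proves the lemma. ∎

*Proof of Theorem 2(a).* By (A.6), Stage 1 contributes at most $m(b_N+C)\le Cm\ell$. Conditionally on Stage 1, the outcomes in Stage 2 are fresh, so Lemma 3 applies. ∎

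*Proof of Theorem 1(b).* Fix $r$ on-target arms. Let $F$ be the event that the first of them in the random order has $\tau(b_N)\le N$. By (2.3) and (A.7), $\mathbb P(F)\le C/\ell$.

Any other arm $j$ is used in Stage 1 only if it precedes all $r$ fixed arms or $F$ occurs. This event is independent of the outcomes of arm $j$ and has probability at most $1/(r+1)+C/\ell$. Stage 2 is entered only on $F$, and its conditional regret is at most $Cm\ell$ because $\delta_*=0$. By (A.6),
$$R_N\le(m-r)\Big(\frac1{r+1}+\frac C\ell\Big)(b_N+C)+Cm .$$
Since $b_N\le C\ell$ and $m\le(r+1)(m-r)$, this is the required bound. ∎

### A.4 Proof of Theorem 2(b)

Theorem 1(a) with $r=1$ gives the lower bound $cm\ell$. It remains to obtain $c\sqrt{mN\varepsilon}$, for which we adapt the argument of Auer et al. (2002).

Let $\varepsilon'=\min(\varepsilon,\max_{\mathcal A}\delta)\ge c\varepsilon$. If $\varepsilon'<m/N$, then $\sqrt{mN\varepsilon}\le Cm$ and we are done. Otherwise choose $\theta\in\mathcal A$ with $\delta(\theta)=\varepsilon'$, and put
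$$\theta'=\theta+t(\gamma-\theta),\qquad t=c_1\sqrt{m/(N\varepsilon')}.$$
For a small constant $c_1\le1$, convexity and (A.1) give
$$\delta(\theta)-\delta(\theta')\ge t\varepsilon',\qquad K(\theta,\theta')\le\frac m{8N}.$$

When all arms equal $\theta$, some arm $j$ has $\mathbb EN_j\le N/m$. Change this arm to $\theta'$. The divergence of the first trial law from the second is at most $1/8$, so their total variation distance is at most $1/4$. In the new scenario, therefore, $\mathbb EN_j\le N/m+N/4\le3N/4$. This scenario has $\delta_*\le\varepsilon$, and its regret is at least $Nt\varepsilon'/4\ge c\sqrt{mN\varepsilon}$. ∎

### A.5 Proof of Theorem 3

**(a)** Put arm 1 on target. Give all other arms a vector $\theta$ with $\delta(\theta)=c_0N^{1-2\kappa}$, where $c_0$ is a small constant.

By (A.2), there is $n_0$, independent of $N$, such that with probability at least $1/2$ arm 2 satisfies $|\bar p_n-\theta|\le n^{-\kappa/2}$ for all $n\ge n_0$. Taking $n_0$ large, we have on this event $\hat p_n\in\mathcal A$ and
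$$\hat\delta_n^{(\kappa)}\le Cn^{2\kappa-1}\{n^{-\kappa}+\delta(\theta)\}\le C\qquad(n_0\le n\le N).$$
The values for $n<n_0$ are bounded deterministically. So on this event the statistic of arm 2 never exceeds a constant $B$ that is independent of $N$.

If the first $k$ outcomes of arm 1 all fall in category 1, then $\hat p_k^{(2)}\le C/k$, and its statistic tends to infinity with $k$. Fix $k$ for which this statistic exceeds $B$. The two events are independent, and when both occur arm 1 receives at most $k$ patients. Hence
$$R_N\ge\tfrac12(\gamma^{(1)})^k(N-k)\,\delta(\theta)\ge cN^{2-2\kappa}.$$

**(b)** Let arm 1 be on target. Let $B$ be the maximum of $1$ and the values of its statistic at sample sizes $0,\dots,N$. Integrating (A.7) over $b\ge b_N$ gives $\mathbb EB\le b_N+C$.

For $j\ne1$ we have $N_j\le\tau_j(B)\wedge N$, and $B$ is independent of the outcomes of arm $j$. By (A.6), uniformly on $\mathcal S_1$,
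$$R_N\le(m-1)(b_N+C).$$

For the lower bound, fix a scenario in which only arm 1 is on target, and let $B'=\max_{1\le n<N/2}T_{1,n}$. The theorem of Darling and Erdős (1956) implies that partial sums $V_n$ of bounded i.i.d. variables with mean zero and variance one satisfy
$$\max_{n\le N}\frac{V_n^2}{2n}=(1+o_{\mathbb P}(1))\log\log N .$$
Apply this to the standardised counts of category 1 on arm 1. The Cauchy–Schwarz inequality gives
$$2\delta(p)\ge\frac{(p^{(1)}-\gamma^{(1)})^2}{p^{(1)}(1-p^{(1)})},$$
and $\hat p_{1,n}=\bar p_{1,n}+O(1/n)\to\gamma$ almost surely. It follows that $B'\ge(1-o_{\mathbb P}(1))\ell$.

If $N_1<N/2$, then $\sum_j\delta_jN_j\ge cN$. If $N_1\ge N/2$, then arm 1 was selected at a time when its statistic equalled $B'$. At that time every other arm had a statistic of at least $B'$. Since $T_{j,n}/n\to\delta_j>0$ almost surely, this forces $\delta_jN_j\ge(1-o_{\mathbb P}(1))\ell$ for each $j\ne1$. In both cases
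$$\sum_j\delta_jN_j\ge(m-1-o_{\mathbb P}(1))\,\ell .$$
The left side is nonnegative, so taking expectations gives $R_N\ge(m-1-o(1))\ell$. ∎
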